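\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Transients of the Tree Based Kaczmarz Algorithm]{A Sharp Transient Bound for the Kaczmarz Algorithm on Tree Based Systems of Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65F10; Secondary 15A60, 68W15}
\keywords{Kaczmarz method, distributed algorithms, non-normal matrices, error propagation}

\begin{abstract}
The tree based Kaczmarz algorithm solves a linear system whose equations are held by the nodes of a rooted tree. Its speed is usually measured by the spectral radius $\rho$ of an iteration matrix that need not be normal. For every tree, we determine up to constants the largest factor by which the number of iterations needed to halve the error can exceed $1/(1-\rho)$. The factor is a weighted geometric mean of the sizes of the trees obtained by repeatedly removing all leaves. Without relaxation, it has order $1$ for a star, $n^{1/3}$ for the worst trees with three levels, $n/(\log n)^{\log 4}$ for the complete binary tree, and $n$ for a path, where $n$ is the number of nodes. We show that the same factor governs the amplification of transmission errors, which corrects an earlier stability estimate. We also find the sharp exponent for products of a fixed number of orthogonal projections.
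\end{abstract}
\maketitle

\section{Introduction}

The Kaczmarz method \cite{K} solves $Ax=b$ by projecting an estimate onto the hyperplanes of the individual equations in turn. Hegde, Keinert and Weber \cite{HKW} adapted it to equations held by the nodes of a rooted tree $T$. An estimate travels from the root to the leaves and is updated at each node, and the results are averaged on the way back. They use the spectral radius $\rho$ of the iteration matrix to tune the algorithm, to compare it with the classical method, and to bound the effect of errors made in the network.

For a normal iteration matrix, $O(1/(1-\rho))$ iterations halve the error. The matrices here need not be normal, so a long transient may precede the asymptotic rate. We ask the following question.

\begin{quote}
\emph{Given only the tree, by what factor can the number of iterations needed to halve the error exceed $1/(1-\rho)$?}
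\end{quote}

The answer has a closed form. Let $N_m$ be the number of nodes that remain after $m-1$ rounds of deleting all leaves. For the unrelaxed algorithm, the largest factor over all systems and all averaging weights is, up to absolute constants,
\begin{equation}\label{Eq:intro}
\prod_{m\ge2} N_m^{\,2/(m(m+1))}=N_2^{1/3}\,N_3^{1/6}\,N_4^{1/10}\cdots ,
\end{equation}
where the product stops when the tree is exhausted. A relaxation parameter changes only the exponents and the constants. When all leaves lie on the same level, the answer is the same for every choice of weights.

\subsection{Notation}

The tree $T$ has $n$ nodes, root $r$, and set of leaves $\mathcal L$. The children of $v$ form the set $\mathcal C(v)$, and $p_\ell$ is the number of nodes on the path from $r$ to the leaf $\ell$. The \emph{height} of a node is the number of nodes on a longest path descending from it. Thus leaves have height $1$, and the height $h$ of the root is the number of levels. For $m\le h$, $N_m$ is the number of nodes of height at least $m$. We put $N_m=1$ for $m>h$. Since $N_m\ge\max(1,h-m+1)$, we have
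\begin{equation}\label{Eq:h}
h\le mN_m\qquad(m\ge1).
\end{equation}

\emph{Weights} are numbers $w(u,v)>0$, $u\in\mathcal C(v)$, with $\sum_{u\in\mathcal C(v)}w(u,v)=1$ for every $v\notin\mathcal L$. Let $V_v$ be the product of the weights on the path from $r$ to $v$, with $V_r=1$. Then $V_v$ is the sum of $V_\ell$ over the leaves of the subtree at $v$, and $\sum_vV_v\le h$.

Norms are Euclidean, inner products are linear in the first variable, and logarithms are natural. For a matrix $X$ we write $\re X=(X+X^*)/2$ and $\im X=(X-X^*)/(2i)$. Its range, kernel and spectral radius are $\mathcal R(X)$, $\mathcal N(X)$ and $\rho(X)$. For $0\le\theta<\pi/2$, $\Sigma_\theta$ is the convex cone $\{z\in\mathbb C:\re z\ge0,\ |\im z|\le\tan\theta\,\re z\}$.

We fix a relaxation parameter $\omega\in(0,2)$. The letters $c$ and $C$ denote positive constants that depend only on $\omega$, and $f\asymp g$ means $cg\le f\le Cg$.

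\subsection{The Algorithm and Its Halving Time}

Node $v$ holds an equation $a_v^*x=b_v$, scaled so that $\|a_v\|=1$. In the dispersion stage, the root receives the estimate $x^{(k)}$. Each node $v$, the root included, replaces its input $y$ by $y+\omega(b_v-a_v^*y)a_v$ and sends the result to its children. In the pooling stage, each leaf returns its estimate and every other node returns the weighted average of what its children return. The root obtains $x^{(k+1)}$.

The linear part of this iteration is
\[
B=\sum_{\ell\in\mathcal L}V_\ell\,(I-\omega a_\ell a_\ell^*)\cdots(I-\omega a_ra_r^*),
\]
where each product runs along the path from $r$ to $\ell$. We always restrict $B$ to $\mathcal R(A^*)$. By \cite[Lemma 10 and Theorem 11]{HKW}, $\|B\|\le1$ and $\rho:=\rho(B)<1$. So for $x^{(0)}\in\mathcal R(A^*)$ the iterates have a limit $x(\omega)$, even if the system is inconsistent, and $x^{(k)}-x(\omega)=B^k(x^{(0)}-x(\omega))$. We define the \emph{halving time}
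\[
\tau=\min\{k:\|B^k\|\le1/2\}.
\]
Since $\|B^k\|\le2^{-\lfloor k/\tau\rfloor}$,
\begin{equation}\label{Eq:tau}
\|(I-B)^{-1}\|\le\sum_{k\ge0}\|B^k\|\le2\tau .
\end{equation}

\subsection{Related Work}

Convergence of the tree based algorithm was proved in \cite{HKW}, and extended to larger, node dependent relaxation parameters in \cite{Bor}. For the classical method, Oswald and Zhou \cite{OZ} and Yu and Diakonikolas \cite{YD} bound the norm of the iteration matrix in terms of the data $A$. Hansen and Hochstenbach \cite{HH} study its eigenvalues, and leave the transient stage for future research.

The best earlier bound that we know for our question ignores the tree. Davies and Simon \cite{DS} proved that a $d\times d$ contraction $B$ satisfies $\|(I-B)^{-1}\|\le\cot(\pi/4d)/\operatorname{dist}(1,\operatorname{spec}B)$, and that this constant, which has order $d$, is optimal among contractions. Our results show that for a fixed number of levels the worst case grows like a smaller power of $n$. They also show that the classical Kaczmarz method attains the order of the Davies--Simon bound.

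Several ingredients of our proofs are known. The numerical range of a product of orthogonal projections has a corner at $1$ \cite{DD,BS}, and the union of these numerical ranges for a given number of factors was found in \cite{SNW}. We need to count the directions that violate each narrower corner, and for this we use the phases of a matrix \cite{WCKQ}. The square root step in Lemma \ref{L:log} is a case of the majorization for geometric means in \cite{ZRQK}. Estimating the real part of a triangular operator from its imaginary part by means of the Volterra operator is a classical idea; see \cite{GK} and, for the logarithmic bound for matrices, \cite{Kah}. Nearly parallel rows are a familiar source of slow examples \cite{OZ,YD}. We include proofs of the versions that we use.

\section{Analysis of the Halving Time}

In subsection \ref{ssec:factor} we define the factor attached to a tree. In subsection \ref{ssec:upper} we prove that it bounds $(1-\rho)\tau$ for every system, and in subsection \ref{ssec:lower} we construct systems that attain it. Subsection \ref{ssec:error} treats additive errors, and subsection \ref{ssec:ext} treats projections of arbitrary rank.

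\subsection{The Transient Factor of a Tree}\label{ssec:factor}

Put $\kappa=(2-\omega)/\omega$ and
\[
\psi(\phi)=\arg(\kappa\cos\phi+i\sin\phi),\qquad0\le\phi\le\pi .
\]
This function increases from $0$ to $\pi$, and $\psi'\ge\min(\kappa,1/\kappa)$. For $m\ge1$ let $\phi_m$ be the solution of $\phi+m\psi(\phi)=\pi$, and put $\vartheta_m=\pi/2-\phi_m$. Then $0=\vartheta_1<\vartheta_2<\cdots$ and $0<\phi_m\le C/m$. We define
\begin{equation}\label{Eq:Phi}
\alpha_m=\frac2\pi(\vartheta_m-\vartheta_{m-1}),\qquad
\Phi=\Phi_\omega(T)=\prod_{m\ge2}N_m^{\alpha_m}.
\end{equation}
For $\omega=1$ we have $\phi_m=\pi/(m+1)$, which gives (\ref{Eq:intro}). In general,
\begin{equation}\label{Eq:sums}
\sum_{m\ge2}\alpha_m=1,\qquad\sum_{m\ge2}\alpha_m\log m\le C,\qquad\sum_{m\ge2}\alpha_m\log\frac1{\alpha_m}\le C.
\end{equation}
The second estimate follows from $\sum_{j>m}\alpha_j\le C/m$ by partial summation. The third then follows from $\alpha\log(1/\alpha)\le2\alpha\log m+m^{-2}$.

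To explain these angles, call a $d\times d$ matrix $X$ \emph{accretive} if $\re X$ is positive definite. Its \emph{phases} $\theta_1(X)\ge\dots\ge\theta_d(X)$ are the arctangents of the eigenvalues of $(\re X)^{-1/2}(\im X)(\re X)^{-1/2}$. Simultaneous diagonalization gives $X=G^*\diag(e^{i\theta_j})G$ with $G$ invertible. By the Courant--Fischer theorem, the phases are the minimax values of $\arg\langle Xx,x\rangle$. Hence they are invariant under congruence, and a compression $X'$ of $X$ to a subspace of codimension $q$ satisfies
\begin{equation}\label{Eq:interlace}
\theta_{j+q}(X)\le\theta_j(X')\le\theta_j(X).
\end{equation}
With the principal logarithm we also have
\begin{equation}\label{Eq:det}
\sum_j\theta_j(X)=\im\tr\log X .
\end{equation}
Indeed, both sides are continuous arguments of $\det X$ on the convex set of accretive matrices, and both vanish at $I$.

Let $M_l$ be the $l\times l$ lower triangular matrix with $1/\omega$ on the diagonal and $1$ everywhere below it. It is accretive, because $2\re M_l=\kappa I+\mathbf 1\mathbf 1^T$.

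\begin{lemma}\label{L:path}
The quadratic form of $M_l$ takes its values in $\Sigma_{\vartheta_l}$. For $m\le l$, at least $(l-m+1)/(2m)$ phases of $M_l$ are greater than or equal to $\vartheta_m$.
\end{lemma}

\begin{proof}
For $0<\phi<\pi$, the number $\pi/2-\phi$ is a phase exactly when $2\re(e^{i\phi}M_l)$ is singular. This matrix has $x=2\omega^{-1}\cos\phi$ on the diagonal, $a=e^{i\phi}$ below it, and $\bar a$ above it. Since $x-\bar a=\kappa\cos\phi+i\sin\phi$, its determinant is
\[
\frac{a(x-\bar a)^l-\bar a(x-a)^l}{a-\bar a}
=|x-\bar a|^l\,\frac{\sin(\phi+l\psi(\phi))}{\sin\phi}.
\]
So the $l$ phases are given by $\phi+l\psi(\phi)=j\pi$, $j=1,\dots,l$. The largest is $\vartheta_l$, and the smallest is $-\vartheta_l$ because $M_l$ is real. Finally, $\psi(\phi_m)=(\pi-\phi_m)/m\ge\pi/(2m)$, so the number of phases that are at least $\vartheta_m$ is
\[
\Big\lfloor\frac{\phi_m+l\psi(\phi_m)}\pi\Big\rfloor\ge1+\Big\lfloor\frac{l-m}{2m}\Big\rfloor\ge\frac{l-m+1}{2m}.\qedhere
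\]
\end{proof}

\subsection{Arbitrary Systems}\label{ssec:upper}

\begin{theorem}\label{Th:upper}
For every rooted tree, all weights, and every real or complex system of equations on the tree,
\[
\|(I-B)^{-1}\|\le\frac{e^2\,\Phi}{1-\rho}\qquad\text{and}\qquad\tau\le\frac{C\,\Phi}{1-\rho}.
\]
\end{theorem}

We prepare the proof with two lemmas on general accretive matrices.

\begin{lemma}\label{L:log}
Let $X$ be accretive, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\im\log X$. Then $\sum_{j\le k}\lambda_j\le\sum_{j\le k}\theta_j(X)$ for every $k$.
\end{lemma}

\begin{proof}
The principal root $X^{1/2}=\frac2\pi\int_0^\infty(I+t^2X^{-1})^{-1}dt$ is accretive. Write $X^{1/2}=G^*DG$ with $D=\diag(e^{i\eta_j})$ and $\eta_j=\theta_j(X^{1/2})$. Then $X$ is congruent to $DPD$, where $P=GG^*$. The diagonal entries $P_{jj}e^{2i\eta_j}$ of $DPD$ have positive real part, so $|2\eta_j|<\pi/2$.

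The leading $k\times k$ block $D_kP_kD_k$ of $DPD$ is accretive. It is similar to $P_k^{1/2}D_k^2P_k^{1/2}$, which is accretive with phases $2\eta_1,\dots,2\eta_k$. By (\ref{Eq:det}) and (\ref{Eq:interlace}),
\[
2\sum_{j\le k}\theta_j(X^{1/2})=\sum_{j\le k}\theta_j(D_kP_kD_k)\le\sum_{j\le k}\theta_j(X).
\]
By iteration, $s^{-1}\sum_{j\le k}\theta_j(X^s)\le\sum_{j\le k}\theta_j(X)$ for $s=\frac12,\frac14,\dots$. As $s\to0$ we have $X^s=I+s\log X+O(s^2)$, so $\theta_j(X^s)/s\to\lambda_j$.
\end{proof}

For accretive $X$, let $\nu_X(\theta)$ be the least integer $\nu\ge1$ such that $\langle Xx,x\rangle\in\Sigma_\theta$ for all $x$ in some subspace of codimension at most $\nu$. Put
\[
\Gamma(X)=\exp\Big(\frac2\pi\int_0^{\pi/2}\log\nu_X(\theta)\,d\theta\Big).
\]
By (\ref{Eq:interlace}), at most $\nu_X(\theta)$ phases exceed $\theta$, and at most $\nu_X(\theta)$ lie below $-\theta$. The function $\nu_X$ is unchanged by congruence and by taking the adjoint. It is also unchanged by inversion, since $X^{-1}$ is congruent to $X^*$. Intersecting subspaces gives $\nu_{X+Y}\le\nu_X+\nu_Y$.

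\begin{lemma}\label{L:norm}
Every accretive matrix satisfies $\|X\|\le e^2\,\Gamma(X)\,\rho(X)$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis in which $L=\log X$ is upper triangular. Then $(\re L)_{jj}\le\log\rho(X)$, and $(\re L)_{jk}=i\sgn(k-j)(\im L)_{jk}$ for $j\ne k$. For a unit vector $x$ we obtain
\[
\langle(\re L)x,x\rangle\le\log\rho(X)+\tr(W\im L),\qquad W_{kj}=i\sgn(k-j)\,x_k\bar x_j .
\]
The Hermitian matrix $W$ is unitarily equivalent to the purely imaginary matrix $(i\sgn(k-j)|x_k||x_j|)$, so its spectrum is symmetric about $0$. Apart from zero rows and columns, the latter matrix is a compression of the operator on $L^2[0,1]$ with kernel $i\sgn(s-t)$: use the step functions on consecutive intervals of lengths $|x_j|^2$. That operator has the eigenfunctions $e^{\pm i\pi(2j-1)s}$ and the eigenvalues $\pm2/(\pi(2j-1))$, $j\ge1$. So the $j$th largest eigenvalue of $W$ is at most $2/(\pi(2j-1))$.

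The trace of a product of two Hermitian matrices is at most the sum of the products of their decreasingly ordered eigenvalues. Therefore
\[
\tr(W\im L)\le\frac2\pi\sum_{j\le d/2}\frac{\lambda_j-\lambda_{d+1-j}}{2j-1}
\le\frac2\pi\sum_{j\le d/2}\frac{\theta_j(X)-\theta_{d+1-j}(X)}{2j-1}.
\]
The second step uses partial summation and Lemma \ref{L:log} for $X$ and $X^*$. Both $\theta_j(X)$ and $-\theta_{d+1-j}(X)$ are at most the measure of $\{\theta:\nu_X(\theta)\ge j\}$. Since $\sum_{j\le\nu}2/(2j-1)\le2+\log\nu$, we get
\[
\tr(W\im L)\le\frac2\pi\int_0^{\pi/2}(2+\log\nu_X(\theta))\,d\theta=2+\log\Gamma(X).
\]
Finally, differentiating $\|e^{tL}x\|^2$ shows that $\log\|e^L\|$ is at most the largest eigenvalue of $\re L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:upper}]
Run the dispersion stage with $b=0$ and input $x\in\mathcal R(A^*)$. If node $v$ receives $y_v$, it subtracts $\Delta_v=\omega a_va_v^*y_v$, and $\langle y_v,\Delta_v\rangle=\omega^{-1}\|\Delta_v\|^2$. Moreover, $x$ is the sum of $y_v$ and the steps taken by the predecessors of $v$. Let $\Delta^\ell$ be the list of steps on the path from $r$ to $\ell$. Then $(I-B)x=\sum_vV_v\Delta_v$, and
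\begin{equation}\label{Eq:form}
q(x):=\langle x,(I-B)x\rangle=\sum_{\ell\in\mathcal L}V_\ell\,\langle(M_{p_\ell}\otimes I)\Delta^\ell,\Delta^\ell\rangle .
\end{equation}
Put $E(x)=\sum_vV_v\|\Delta_v\|^2$, which is positive for $x\ne0$. The formula for $\re M_l$ and the convexity of $\|\cdot\|^2$ give
\begin{equation}\label{Eq:energy}
2\re q(x)\ge\kappa E(x)+\|(I-B)x\|^2 .
\end{equation}
In particular, $I-B$ is accretive.

Fix $m\ge2$, and require $\Delta_v=0$ at every node of height at least $m$. These are at most $N_m$ linear conditions on $x$. Under them, each path contains at most $m-1$ nonzero steps. Every principal submatrix of $M_p$ is some $M_l$, so (\ref{Eq:form}) and Lemma \ref{L:path} give $q(x)\in\Sigma_{\vartheta_{m-1}}$. Thus $\nu_{I-B}\le N_m$ on $[\vartheta_{m-1},\vartheta_m)$, and $\Gamma(I-B)\le\Phi$. Lemma \ref{L:norm}, applied to $(I-B)^{-1}$, proves the first inequality.

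For the second, let $Z=(I+B)(I-B)^{-1}$. With $y=(I-B)x$ we have
\[
z:=\langle Zy,y\rangle=2q(x)-\|y\|^2,\qquad\re z\ge\kappa E(x),
\]
so $Z$ is accretive. We claim that $\Gamma(Z)\le C\Phi$. Write $y=G\xi$, where $G$ has the columns $\sqrt{V_v}\,a_v$ and $\xi_v=\sqrt{V_v}\,a_v^*\Delta_v$. Then $\|\xi\|^2=E(x)$ and $\tr G^*G\le h$. Let $0<\eta<\vartheta_m-\vartheta_{m-1}$. At most $h/(\kappa\eta)$ eigenvalues of $G^*G$ exceed $\kappa\eta$. So after at most that many further linear conditions on $x$, we have $\|y\|^2\le\kappa\eta E(x)\le\eta\re z$, and hence
\[
|\im z|\le(1+\eta)\tan\vartheta_{m-1}\,\re z\le\tan(\vartheta_{m-1}+\eta)\,\re z .
\]
By (\ref{Eq:h}),
\[
\nu_Z(\vartheta_{m-1}+\eta)\le N_m+\frac h{\kappa\eta}\le\frac{CmN_m}\eta .
\]
Integrating the logarithm over $\eta$ and summing over $m$ gives
\[
\log\Gamma(Z)\le\log\Phi+\sum_{m\ge2}\alpha_m\Big(C+\log m+\log\frac1{\alpha_m}\Big),
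\]
and the claim follows from (\ref{Eq:sums}).

For real $s$, the formula for the Poisson kernel gives
\[
X_s:=I+2\sum_{k\ge1}\cos(ks)B^k=\big(\cos^2(s/2)\,Z^{-1}+\sin^2(s/2)\,Z\big)^{-1}.
\]
So $X_s$ is accretive, $\nu_{X_s}\le2\nu_Z$, and $\rho(X_s)\le2/(1-\rho)$. By Lemma \ref{L:norm}, $\|X_s\|\le R:=C\Phi/(1-\rho)$ for all $s$. Now consider
\[
D(s)=\re\big[(I+e^{is}B)(I-e^{is}B)^{-1}\big]=I+\sum_{k\ge1}\big(e^{iks}B^k+e^{-iks}B^{*k}\big).
\]
It is positive semidefinite because $\|B\|\le1$, and $D(s)+D(-s)=2\re X_s$. Hence $\|D(s)\|\le2R$ and $D(s)^2\le2RD(s)$. By Parseval's identity,
\[
\sum_{k\ge0}\|B^kx\|^2\le\frac1{2\pi}\int_0^{2\pi}\|D(s)x\|^2ds\le2R\|x\|^2 .
\]
The terms on the left are nonincreasing, so $(k+1)\|B^k\|^2\le2R$. Thus $\tau\le8R$.
\end{proof}

\subsection{Extremal Systems}\label{ssec:lower}

\begin{theorem}\label{Th:lower}
For every rooted tree there are weights with $\sum_vV_v\ge h/2$ and a real nonsingular $n\times n$ matrix $A$ such that
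\[
2\tau\ge\|(I-B)^{-1}\|\ge\frac{c\,\Phi}{1-\rho}.
\]
If all leaves lie on the same level, the weights may be prescribed arbitrarily.
\end{theorem}

Together with Theorem \ref{Th:upper}, this answers our question: for every tree,
\[
\sup_{w,A}\,(1-\rho)\,\tau\asymp\Phi_\omega(T).
\]

The proof uses three lemmas. The first constructs a triangular matrix with a large inverse out of pieces that have restricted arguments. The second places it inside any real matrix that has enough large phases. The third realizes the result on the tree.

In the first two lemmas, $K_2\ge K_3\ge\cdots$ are nonnegative integers, eventually zero, with $K:=K_2\ge1$. We put
\[
\Psi=\prod_{m\ge2}(K_m+1)^{\alpha_m},\qquad m(j)=\max\{m:K_m\ge j\}\quad(1\le j\le K).
\]

\begin{lemma}\label{L:toeplitz}
There is a real triangular $K\times K$ matrix $H$, with constant diagonal $\mu\ge4/5$ and $\|H^{-1}\|\ge c\Psi$, such that
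\begin{equation}\label{Eq:quad}
y^THx=\sum_{j=1}^K\re\big(z_j\,U_jx\,\overline{U_jy}\big)\qquad(x,y\in\mathbb R^K)
\end{equation}
for some $z_j\in\Sigma_{\vartheta_{m(j)}}$ and some real linear maps $U_j:\mathbb R^K\to\mathbb C$.
\end{lemma}

\begin{proof}
The function $g(s)=\sqrt{1+s^2}-s$ maps the right half-plane onto the right half of the unit disk and extends continuously to the boundary. It satisfies $1-g^2=2sg$, so $|g(s)|\le\min(1,1/|s|)$. Put $f=(1-g^2)e^{g^2/2}$. Then $f$ has no zeros in the open half-plane, and
\[
|f(s)|\le4|s|,\qquad\frac{sf'(s)}{f(s)}=g(s)^2,\qquad f(s)\ge\frac45\ \text{ for real }s\ge1 .
\]
For $s=i\sin\eta$ with $0<\eta\le\pi/2$, we have $g=e^{-i\eta}$ and
\[
\arg f=\frac\pi2-\eta-\frac12\sin2\eta\in[0,\pi/2].
\]
For imaginary $s$ with $|s|\ge1$, we have $-1\le g^2<0$. By symmetry, therefore, $|\arg f|\le\pi/2$ on the imaginary axis, and $\arg f=0$ there when $|s|\ge1$.

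Let $t_m=(K_m+1)/(2K)\le1$. On the unit disk define
\[
F(z)=\prod_{m\ge2}f(s/t_m)^{\alpha_m},\qquad s=\frac{1-z}{1+z}.
\]
This is in effect a finite product, since $t_m$ is eventually constant. It has real Taylor coefficients, and $F(0)\ge4/5$. Since $\prod t_m^{\alpha_m}=\Psi/(2K)$, we have $|F|\le8K|s|/\Psi$. Since $ds/dz=-(1+s)^2/2$,
\[
|F'(z)|\le\frac{|F(z)|}{|s|}\min(1,|s|^{-2})\,\frac{|1+s|^2}2\le\frac{16K}\Psi .
\]
So $F$ is Lipschitz on the closed disk, with $F(1)=0$.

Let $\zeta_j=\exp(i\pi(2j-1)/(2K))$ for $1\le j\le K$. At $z=\zeta_j$, the number $s$ is imaginary and $|s|=\tan(\pi(2j-1)/(4K))\ge j/(2K)$. This is at least $t_m$ when $m>m(j)$. Hence
\[
|\arg F(\zeta_j)|\le\frac\pi2\sum_{m=2}^{m(j)}\alpha_m=\vartheta_{m(j)} .
\]

The Jackson kernel is an even nonnegative trigonometric polynomial of degree at most $K$, with mean $1$ and first absolute moment at most $C/K$ \cite[Chapter 7]{DL}. Convolving $F$ with it gives a real polynomial $p_0$ of degree at most $K$, with $p_0(0)=F(0)$ and $|p_0-F|\le\delta:=C/\Psi$ on the unit circle. Put $p=p_0+\delta/\sin\vartheta_2$. The disk with center $\delta/\sin\vartheta_2$ and radius $\delta$ lies in $\Sigma_{\vartheta_2}$. Consequently,
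\[
p(\zeta_j)\in\Sigma_{\vartheta_{m(j)}},\qquad p(0)\ge\frac45,\qquad|p(z)|\le\frac C\Psi\big(1+K|1-z|\big)\quad(|z|=1).
\]

Identify $\mathbb R^K$ with the real polynomials of degree less than $K$, with the $L^2$ norm of the circle. Define $Hx=px\bmod z^K$. This matrix is triangular with diagonal $p(0)$, and $y^THx$ is the mean of $px\bar y$ over the circle. All frequencies of $px\bar y$ have absolute value less than $2K$, so this mean equals the mean over the $2K$ points $\zeta_j,\bar\zeta_j$. This proves (\ref{Eq:quad}) with $z_j=p(\zeta_j)/K$ and $U_jx=x(\zeta_j)$.

Finally, $x(z)=\sum_{k=1}^K\sin(\frac{k\pi}{K+1})z^{k-1}$ satisfies $\|(1-z)x\|=2\sin(\frac\pi{2K+2})\|x\|$. Hence $\|Hx\|\le\|px\|\le C\|x\|/\Psi$.
\end{proof}

For accretive $X$, define the continuous function
\[
\gamma(X)=\|X\|\,\min\{\re(1/\xi):\xi\text{ is an eigenvalue of }X\}.
\]

\begin{lemma}\label{L:embed}
Let $M$ be real and accretive. Suppose that for each $m\ge2$, at least $2K_m$ phases of $M$ are greater than or equal to $\vartheta_m$. Then $\gamma(Y^TMY)\ge c\Psi$ for some real invertible $Y$.
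\end{lemma}

\begin{proof}
By a real congruence, reduce the symmetric part of $M$ to $I$ and its skew part to $2\times2$ blocks. After scaling, we obtain $2K$ planes that are mutually orthogonal for the form $y^TMx$, in both orders. The $k$th plane can be identified with $\mathbb C$ so that the form on it is $\re(e^{\pm i\theta_k}x\bar y)$, where $\theta_k=\theta_k(M)$. Conjugating the coordinate changes the sign, and we take $+$ for odd $k$ and $-$ for even $k$.

Since $\theta_{2j-1}\ge\theta_{2j}\ge\vartheta_{m(j)}$, the numbers in (\ref{Eq:quad}) can be written as
\[
z_j=s_j^2e^{i\theta_{2j-1}}+t_j^2e^{-i\theta_{2j}},\qquad s_j,t_j\in\mathbb R .
\]
Let $Y_0x$ have the coordinates $s_jU_jx$ and $t_jU_jx$ in the planes $2j-1$ and $2j$. Then $Y_0^TMY_0=H$, so $Y_1=Y_0H^{-1}$ satisfies $Y_1^TMY_1=H^{-T}$.

Because this matrix is invertible, $\mathcal N(Y_1^TM)$ is a complement of $\mathcal R(Y_1)$. Let the columns of $Y_2$ be a basis of it, and put $Y=[\,Y_1\ \ \epsilon Y_2\,]$. Then $Y^TMY$ is block triangular, with diagonal blocks $H^{-T}$ and $\epsilon^2Y_2^TMY_2$. The second block is accretive, so for small $\epsilon>0$ its eigenvalues satisfy $\re(1/\xi)\ge\mu$. Hence $\gamma(Y^TMY)\ge\mu\|H^{-1}\|$.
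\end{proof}

We return to the tree. Let $(e_v)$ be the standard basis of $\mathbb R^n$, and define
\[
Se_v=\sum_{u\in\mathcal C(v)}\sqrt{w(u,v)}\,e_u,\qquad M_w=\omega^{-1}I+\sum_{k\ge1}S^k,\qquad\beta_w=\big(\sqrt{V_v}\big)_v .
\]
The matrix $S$ is nilpotent. These objects extend continuously to weights that are allowed to vanish, and $\beta_w$ is never zero.

\begin{lemma}\label{L:realize}
Let the weights be positive, let the columns of the real matrix $Y$ be a basis of $\beta_w^\perp$, and suppose that $X=Y^TM_wY$ is accretive. Then there are real nonsingular $n\times n$ matrices $A_\epsilon$ whose iteration matrices satisfy
\[
\lim_{\epsilon\to0}\,(1-\rho(B_\epsilon))\,\|(I-B_\epsilon)^{-1}\|=\gamma(X).
\]
\end{lemma}

\begin{proof}
For a real nonsingular $A$ with unit rows $a_v^T$, let $\widetilde A$ have the rows $\sqrt{V_v}\,a_v^T$, and let $M(A)$ have the entries $(M_w)_{uv}\,a_u^Ta_v$. Note that $(M_w)_{uv}=\sqrt{V_u/V_v}$ when $v$ is a proper predecessor of $u$. As in the proof of Theorem \ref{Th:upper}, put $\xi_v=\sqrt{V_v}\,a_v^T\Delta_v$. The dispersion stage says that $M(A)\xi=\widetilde Ax$, and the pooling stage says that $(I-B)x=\widetilde A^T\xi$. Therefore
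\begin{equation}\label{Eq:inverse}
(I-B)^{-1}=\widetilde A^{-1}M(A)\widetilde A^{-T}.
\end{equation}

Let $Q=[\,\beta_w/\|\beta_w\|^2\ \ Y\,]$. The first column of $Q^{-T}$ is $\beta_w$. Define $A_\epsilon$ by
\[
\widetilde A_\epsilon=D_\epsilon\,Q^{-T}\diag(1,\epsilon,\dots,\epsilon),
\]
where the positive diagonal matrix $D_\epsilon$ scales row $v$ to length $\sqrt{V_v}$. As $\epsilon\to0$, we have $D_\epsilon\to I$, and every row of $A_\epsilon$ tends to $(1,0,\dots,0)$. So $M(A_\epsilon)\to M_w$, and (\ref{Eq:inverse}) gives
\[
\epsilon^2(I-B_\epsilon)^{-1}\longrightarrow0\oplus X .
\]
Hence $n-1$ eigenvalues of $B_\epsilon$ have the form $1-\epsilon^2/\xi+o(\epsilon^2)$, where $\xi$ runs through the eigenvalues of $X$. Also $B_\epsilon\to\diag(\lambda,1,\dots,1)$ with $\lambda=\sum_\ell V_\ell(1-\omega)^{p_\ell}$, so the remaining eigenvalue tends to $\lambda\in(-1,1)$. It follows that $\epsilon^{-2}(1-\rho(B_\epsilon))\to\min_\xi\re(1/\xi)$.
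\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:lower}]
We first choose nonnegative weights for which $S$ is an orthogonal direct sum of nilpotent Jordan blocks.

If all leaves lie on the same level, any weights will do. Let $E_k$ be the span of the $e_v$ on level $k$. Then $S$ maps $E_k$ isometrically into $E_{k+1}$ for $k<h$, and annihilates $E_h$. The blocks are obtained by applying the powers of $S$ to orthonormal bases of $E_1$ and of the spaces $E_{k+1}\ominus SE_k$. For any other tree, let each node that is not a leaf give weight $1$ to one child of greatest height, and weight $0$ to the others. The edges of weight $1$ split the tree into paths, which are the blocks.

In both cases $\sum_vV_v=h$. The vectors $S^{m-1}e_v$ have disjoint supports, and are nonzero exactly when $v$ has height at least $m$. So the block sizes $l_1,l_2,\dots$ satisfy
\[
\sum_i\max(l_i-m+1,0)=\operatorname{rank}S^{m-1}=N_m\qquad(m\le h).
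\]
The matrix $M_w$ is orthogonally similar to $\bigoplus_iM_{l_i}$. Put $k_m=\lceil N_m/(2m)\rceil$. By Lemma \ref{L:path}, for $m\le h$ at least $k_m$ phases of $M_w$ are greater than or equal to $\vartheta_m$. By (\ref{Eq:interlace}), its compression to $\beta_w^\perp$ has at least $k_m-1$ such phases. The numbers $K_m=\lfloor(k_m-1)/2\rfloor$ are nonincreasing, vanish for $m\ge h$, and satisfy $K_m+1\ge N_m/(4m)$. Thus $\Psi\ge c\Phi$ by (\ref{Eq:sums}).

Suppose that $K_2\ge1$. Lemma \ref{L:embed} gives a basis $Y$ of $\beta_w^\perp$ with $\gamma(Y^TM_wY)\ge c\Phi$. If some weights vanish, pass to nearby positive weights and project the columns of $Y$ onto the new $\beta_w^\perp$. By continuity, $Y^TM_wY$ remains accretive, $\gamma$ decreases by a factor of at most $2$, and $\sum_vV_v\ge h/2$. Now apply Lemma \ref{L:realize} and (\ref{Eq:tau}).

If $K_2=0$, then $\Phi\le N_2\le8$. Take positive weights as above and $A=I$. Then $B=\diag(1-\omega V_v)$, and $(1-\rho)\|(I-B)^{-1}\|\ge\min(1,\kappa)$.
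\end{proof}

\begin{remark}
These are worst case results, and the extremal systems are ill conditioned. For prescribed weights on a tree whose leaves lie on different levels, we have proved only the upper bound.
\end{remark}

\subsection{Error Analysis}\label{ssec:error}

We use the error model of \cite{HKW}. In every iteration, each node may add an error of norm at most $\delta$ to the estimate it produces in the dispersion stage, and another to the estimate it produces in the pooling stage. Let $x_e^{(k)}$ be the resulting iterates.

\begin{theorem}\label{Th:error}
If $A$ has full column rank, then
\[
\limsup_{k\to\infty}\|x_e^{(k)}-x(\omega)\|\le\frac{C\,h\,\Phi\,\delta}{1-\rho}.
\]
For the weights and systems of Theorem \ref{Th:lower}, there are errors, constant in time, for which the limit exists and is at least $c\,h\,\Phi\,\delta/(1-\rho)$.
\end{theorem}

\begin{proof}
All updates are nonexpansive, so an error at node $v$ changes the output of the current iteration by at most $V_v\delta$. Hence
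\[
x_e^{(k+1)}-x(\omega)=B\big(x_e^{(k)}-x(\omega)\big)+E^{(k)},\qquad\|E^{(k)}\|\le2h\delta .
\]
The upper bound follows from (\ref{Eq:tau}) and Theorem \ref{Th:upper}. For the lower bound, let every node add the same vector $y$ in every pooling stage. Then $x_e^{(k)}-x(\omega)\to(\sum_vV_v)(I-B)^{-1}y$. Choose $y$ of norm $\delta$ to maximize the norm of this vector.
\end{proof}

\begin{remark}
Theorem 18 of \cite{HKW} states the bound $2h\delta/(1-\rho)$, with $h$ the depth of the tree. Its proof passes to a matrix norm close to the spectral radius, but this also changes the norm in which the errors are measured. Theorem \ref{Th:error} and Example \ref{Ex:three} below show that the bound fails in the Euclidean norm, already for three levels. The missing factor has order $\Phi$.
\end{remark}

\subsection{Extensions}\label{ssec:ext}

The method also applies when a node holds many equations. We treat the path with $\omega=1$, which is the method of alternating projections. Here $\vartheta_{h-1}=\pi/2-\pi/h$.

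\begin{theorem}
Let $h\ge3$, let $P_1,\dots,P_h$ be orthogonal projections on $\mathbb C^d$ whose ranges have intersection $\{0\}$, and put $B=P_h\cdots P_1$. Then
\[
(1-\rho(B))\,\|(I-B)^{-1}\|\le1+e^2d^{\,1-2/h}.
\]
If $d=hq$ with an integer $q\ge2$, there are real projections for which the left side is at least $c\,(d/h)^{1-2/h}$, where $c$ is absolute.
\end{theorem}

\begin{proof}
Put $B_1=P_1B$. Then $\rho(B_1)=\rho(B)$, and
\[
I-B_1=(I-P_1)+P_1(I-P_h\cdots P_2)P_1 .
\]
The derivations of (\ref{Eq:form}) and (\ref{Eq:energy}) hold for projections of any rank. So $I-B_1$ is accretive, and its form takes values in $\Sigma_{\vartheta_{h-1}}$. Thus $\Gamma(I-B_1)\le d^{1-2/h}$. The upper bound follows from Lemma \ref{L:norm} and the identity $(I-B)^{-1}=I+B(I-B_1)^{-1}$.

For the lower bound, the vector $u=(e^{-2\pi ij/h})_{j=1}^h$ is orthogonal to $\mathbf 1$, and $\langle M_hu,u\rangle=h/(1-e^{2\pi i/h})$ has argument $\vartheta_{h-1}$. So the compression of $M=M_h\otimes I_q$ to $\mathbf 1^\perp\otimes\mathbb R^q$ has at least $q$ phases greater than or equal to $\vartheta_{h-1}$. Apply Lemma \ref{L:embed} with $K_m=\lfloor q/2\rfloor$ for $m<h$ and $K_m=0$ otherwise. We obtain a basis $Y$ of this subspace with $\gamma(Y^TMY)\ge cq^{1-2/h}$.

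Now put $Q=[\,h^{-1}\mathbf 1\otimes I_q\ \ Y\,]$ and $A=D_\epsilon Q^{-T}(I_q\oplus\epsilon I_{d-q})$. Here $D_\epsilon\to I$ is block diagonal, and is chosen so that each of the $h$ consecutive $q\times d$ blocks $A_j$ of $A$ has orthonormal rows. Let $P_j=I-A_j^TA_j$. Equation (\ref{Eq:inverse}) holds with $\widetilde A=A$ and with the blocks $(M_h)_{ij}A_iA_j^T$ in $M(A)$. Hence $\epsilon^2(I-B)^{-1}\to0\oplus Y^TMY$ and $B\to0\oplus I_{d-q}$. We conclude as in Lemma \ref{L:realize}.
\end{proof}

\section{Examples}

The factor $\Phi$ can be computed from the node heights in one pass from the leaves to the root, without access to the equations.

\begin{example}
Since $N_2^{\alpha_2}\le\Phi\le N_2$, the bound $\tau=O(1/(1-\rho))$ holds for all systems and weights on a family of trees if and only if the number of nodes that are not leaves is bounded on that family. For a star rooted at its center, $\Phi=1$.
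\end{example}

\begin{example}\label{Ex:three}
The numerical range of $M_2$ is the disk with center $1/\omega$ and radius $1/2$, so $\sin\vartheta_2=\omega/2$. Every tree with three levels therefore has
\[
\Phi=N_2^{(2/\pi)\arcsin(\omega/2)} .
\]
The exponent tends to $0$ as $\omega\to0$, equals $1/3$ at $\omega=1$, and tends to $1$ as $\omega\to2$.
\end{example}

\begin{example}
Attach $t$ paths of $h-1$ nodes each to a root. Then $th/(2m)\le N_m\le th$ for $m<h$, and $h/m\le N_m\le h$ for $m\ge h$. By (\ref{Eq:sums}),
\[
\Phi\asymp h\,t^{2\vartheta_{h-1}/\pi},
\]
which is $h\,t^{1-2/h}$ for $\omega=1$. Every tree with $h\ge2$ levels has $\Phi\le n^{2\vartheta_{h-1}/\pi}$, so for fixed $h$ these trees have the largest possible order. Taking $t=1$ gives $\Phi\asymp n$ for the classical Kaczmarz method, for every $\omega\in(0,2)$.
\end{example}

\begin{example}
For the complete binary tree, $N_m=2^{h-m+1}-1$ when $m\le h$. For $\omega=1$,
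\[
\log_2\Phi=\sum_{m=2}^h\frac{2(h-m)}{m(m+1)}+O(1)=h-2\log h+O(1).
\]
Thus $\Phi\asymp n/(\log n)^{\log4}$ for $h\ge2$. Although the tree has logarithmic depth, its worst case factor is within a power of $\log n$ of that of the path, whatever weights are used.
\end{example}

\end{document}
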